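# A Product Law for the Sample Complexity of Learning with Arbitrary Discrete Weak Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often record a categorical feature only weakly: as a missing entry, a noisy value, an excluded value, or a set of candidates. The existing unified analysis of such weak features (WFs) proves consistency only when every WF is a deterministic function of the ordinary features. We determine how many samples are needed without that assumption. Each known observation channel is assigned a *price* κ and a *linear price* λ, both defined through vector-valued unbiased estimation.

For linear classifiers and arbitrary discrete WFs, the sample complexity for small excess risk ε is $\varepsilon^{-2}\prod_j\lambda_j$, up to a polynomial in the dimension and a factor $\log(1/\varepsilon)$. For the hardest class of $2^d$ predictors it is $\Theta(d\varepsilon^{-2}\prod_j\kappa_j)$, with universal constants, for any mixture of noisy, complementary, missing and binary WFs. For all other WFs the factor lies between $\prod_j\kappa_j$ and its square, and we construct a WF for which the lower value is exceeded. Standard WFs have explicit prices. For example, each uniform complementary feature with $k\ge3$ values multiplies the sample complexity by $1+(k-1)^2$.

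## 1. Introduction

A learner that receives degraded features usually still wants the relationship between the label and the *exact* features. Sugiyama & Uchida (2025) formulated this problem for arbitrary discrete WFs as weak features learning (WFL). They asked when learning is consistent and how the properties of the WFs affect its efficiency.

Their algorithms estimate each WF from the ordinary features (OFs) and then fit a predictor to the estimates. The resulting bounds depend on the *sum* of the feature estimation errors. Their consistency theorems assume that the OFs determine every WF, so that the WFs carry no information of their own. Their objective cannot do without some such assumption. If the OFs are constant and the single WF is a uniform sign $X^{\mathrm w}$, then $Y=X^{\mathrm w}$ and $Y=-X^{\mathrm w}$ give the same objective.

This paper answers both questions for unrestricted data distributions and known observation channels. The costs of the WFs multiply, and the factor contributed by a WF can be computed from its channel. This factor need not be the worst second moment that arises when a real function of that feature is estimated without bias. For a complementary feature with four values that moment is 9, yet $m$ such features cost $\Theta(10^m)$.

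Our contributions are the following.

1. We define the price of a channel and show that it determines the worst-case sample complexity up to universal constants (Sections 3.3 and 4.2).
2. We prove that prices multiply exactly for noisy, complementary, missing and binary WFs, and up to a square for all WFs. We also prove that exact multiplication can fail (Section 4.2).
3. For linear classifiers we prove a product law that holds for every discrete WF, which identifies the exact base of the exponential (Section 4.3).
4. We evaluate the prices of the standard WFs (Section 5).

## 2. Related work

### 2.1. Learning from Corrupted Features

Goldman & Sloan (1995) studied learning under random attribute noise, and Bshouty et al. (2003) showed that such noise makes parities hard to learn.

The closest result on linear classifiers is due to Kou et al. (2026). For real coordinates retained with probability $q$, they show that halfspaces with margin $\gamma$ in dimension $d$ have sample complexity $\exp(\Theta_q(\min\{d,\gamma^{-1/2}\}))$. They also obtain $\Omega(q^{-d})$ without a margin, using continuous coordinates. Their labels are noiseless, so our agnostic lower bound for linear classifiers does not imply theirs. Ours applies to fixed finite alphabets and gives the exact base for every channel.

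Choudhury et al. (2026) analyze well-specified logistic regression with missing covariates. Amorino & Gloter (2023) obtain rates involving a product of coordinatewise privacy levels, for channels designed by the statistician.

### 2.2. Unbiased Corrections and Their Optimality

Unbiased corrections of a loss are standard for weak labels (Natarajan et al., 2013; Ishida et al., 2017). For general channels, van Rooyen & Williamson (2015) bound the cost of corruption above by a norm of an inverse of the channel, and below by a contraction coefficient. They ask whether these constants are tight. For many WFs the two bounds can be exponentially far apart. Theorem 4.2 closes this gap for the hardest class of a given size.

We use several known ideas.

- The duality between estimators and two-point lower bounds comes from Donoho & Liu (1991), Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019).
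- Lemma 4.1(ii) is the Gaussian proof of the little Grothendieck inequality (see Pisier, 2012).
- Passing to vectors to prove a product theorem follows Lee et al. (2008).
- Gopalan et al. (2015) analyze halfspaces through products of complex phases.

## 3. Formulation

### 3.1. Review of Agnostic Learning

An instance is $X=(X^{\mathrm w},X^{\mathrm o})$ and its label is $Y\in\{\pm1\}$. The OFs $X^{\mathrm o}$ lie in an arbitrary domain. The exact values $X^{\mathrm w}$ of the $m$ WFs lie in $A=A_1\times\dots\times A_m$, where $2\le k_j=|A_j|<\infty$.

The risk of a predictor is $R(f)=\Pr[f(X)\ne Y]$. This is the risk on exact values that Theorem 3.1 of Sugiyama & Uchida (2025) aims to control, taken with the 0–1 loss. We call $f(\cdot,x^{\mathrm o}):A\to\{\pm1\}$ a *section* of $f$. Throughout, $c$ and $C$ are positive universal constants, $\operatorname{sgn}0=1$, and the usual measurability conventions apply.

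### 3.2. Formulation of the Observation Model

The learner sees independent copies of $(Z,X^{\mathrm o},Y)$. Given $(X,Y)$, the observation $Z$ is drawn from a known channel $K(\cdot\mid X^{\mathrm w})$ with finitely many outputs. Impossible outputs are discarded. When the WFs are corrupted independently, $K=K_1\otimes\dots\otimes K_m$. The joint law of $(X,Y)$ is arbitrary.

For a function $v$ of the output and a signed measure $\mu$ on the input, write
$$(Kv)(a)=\sum_zK(z|a)v(z),\qquad(\mu K)(z)=\sum_a\mu(a)K(z|a).$$
Both $v$ and $\mu$ may be vector-valued. We assume that every channel is *identifiable*, meaning that $\mu K=0$ implies $\mu=0$. Otherwise, some class of two predictors cannot be learned at all (Lemma A.2).

Let $n_K(\mathcal F,\varepsilon)$ be the least sample size at which some learner achieves
$$\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)\le\varepsilon$$
for every distribution. The learner may be randomized and need not output a member of $\mathcal F$. Let $N_K(d,\varepsilon)$ be the supremum of $n_K(\mathcal F,\varepsilon)$ over all OF domains and all classes with $|\mathcal F|\le2^d$.

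### 3.3. Prices and Corrected ERM

A *correction* of $u:A\to\mathbb R^r$ is a function $v$ with $Kv=u$. Identifiability guarantees that one exists. With $\|\cdot\|$ the Euclidean norm, the *cost* of $u$ is
$$c_K(u)=\min_{v:\,Kv=u}\ \max_a\ (K\|v\|^2)(a).\tag{3.1}$$

**Definition 3.1** (Prices). Let $\kappa_r(K)$ be the supremum of $c_K(u)$ over all $u$ with values in the unit ball of $\mathbb R^r$. The *price* and the *linear price* of $K$ are
$$\kappa(K)=\sup_r\kappa_r(K),\qquad\lambda(K)=\kappa_2(K).$$
The channel is *regular* if a single matrix $T$ with $KT=I$ satisfies $K\|Tu\|^2\le\kappa(K)$ pointwise, for all such $u$ and all $r$.

We identify $\mathbb R^2$ with $\mathbb C$. Both prices are at least 1 by Jensen's inequality.

Our upper bounds use *corrected empirical risk minimization (ERM)*. It fixes a cheapest correction $v_u$ of each section $u$ and maximizes
$$\frac1n\sum_{i=1}^ny_i\,\big[v_{f(\cdot,x_i^{\mathrm o})}(z_i)\big]_B\tag{3.2}$$
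over a finite class. Here $[\cdot]_B$ denotes clipping to $[-B,B]$.

## 4. Theoretical analysis

Section 4.1 gives a dual description of the prices. Section 4.2 applies it to arbitrary classes, and Section 4.3 to linear classifiers.

### 4.1. Deriving a Dual Formula

For $\mu:A\to\mathbb R^r$ and a strictly positive probability vector $Q$ on $A$, put
$$\|\mu\|_1=\sum_a\|\mu(a)\|,\qquad\chi_K(\mu,Q)=\sum_z\frac{\|(\mu K)(z)\|^2}{(QK)(z)}.$$
Let $\tau(K)$ be the minimum of $\|\nu K\|_1$ over real $\nu$ with $\|\nu\|_1=1$. The next lemma is proved in Appendix A.1.

**Lemma 4.1.** *Every channel satisfies the following.*

*(i) $\kappa_r(K)=\sup\|\mu\|_1^2/\chi_K(\mu,Q)$, where the supremum is over nonzero $\mu:A\to\mathbb R^r$ and strictly positive $Q$.*

*(ii) $\kappa_1\le\lambda\le\kappa\le\frac\pi2\kappa_1$.*

*(iii) Every $u$ with values in a unit ball has a correction with $\max_z\|v(z)\|\le1/\tau$. Moreover, $1/\tau\le\kappa\le1/\tau^2$.*

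By (ii), real and vector values differ by at most $\pi/2$ for any one channel, including a product channel. Working with vectors lets us pay this constant once instead of once per feature.

### 4.2. Analysis of Arbitrary Hypothesis Classes

The first theorem does not require the WFs to be corrupted independently. Its proof is in Appendix A.2.

**Theorem 4.2.** *For every channel $K$, integer $d\ge1$ and $0<\varepsilon<1/8$,*
$$\frac{\kappa(K)\,d}{403\,\varepsilon^2}\le N_K(d,\varepsilon)\le\frac{12\,\kappa(K)\,d}{\varepsilon^2}.\tag{4.3}$$
*Every class of VC dimension $d$ satisfies $n_K(\mathcal F,\varepsilon)\le C\kappa(K)d\,\varepsilon^{-2}\log(\kappa(K)/\varepsilon)$.*

The definition of $\kappa(K)$ involves functions on the exponentially large set $A$. The next theorem reduces it to the individual WFs. It is proved in Appendices A.3 and A.4.

**Theorem 4.3** (Product law). *Let $K=K_1\otimes\dots\otimes K_m$.*

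*(i) For arbitrary channels, $\prod_j\kappa(K_j)\le\kappa(K)\le\prod_j\kappa(K_j)^2$.*

*(ii) If every $K_j$ is regular, then $\kappa(K)=\prod_j\kappa(K_j)$.*

*(iii) There is a channel $L$ with $\kappa(L\otimes L)>\kappa(L)^2$.*

Noisy, complementary, missing and binary WFs are all regular (Proposition 5.1). For any mixture of them,
$$N_K(d,\varepsilon)=\Theta\Big(\frac d{\varepsilon^2}\prod_{j=1}^m\kappa(K_j)\Big).\tag{4.4}$$
The constants do not depend on $m$, the alphabets or the channels. For arbitrary WFs, part (i) shows that the worst-case overhead is polynomial in $m$ if and only if $\sum_j\log\kappa(K_j)=O(\log m)$.

The consistency theorems of Sugiyama & Uchida (2025) also assume deterministic labels. That assumption alone does not remove the exponential cost, as Appendix A.5 shows.

**Proposition 4.4.** *For every $K$, $d\ge1$ and $0<\varepsilon<1/8$, some class of $2^d$ predictors requires at least $d\sqrt{\kappa(K)}/(8\varepsilon)$ samples, even when one of its members generates the labels.*

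### 4.3. Analysis of Linear Classifiers

Let $X^{\mathrm o}\in\mathbb R^{d_{\mathrm o}}$ with $d_{\mathrm o}\ge0$. The linear classifiers on the one-hot encoding form the class $\mathcal L$ of functions
$$\operatorname{sgn}\Big(w_0+\langle w^{\mathrm o},x^{\mathrm o}\rangle+\sum_jw_j(x_j^{\mathrm w})\Big),\qquad w_j:A_j\to\mathbb R.$$
Write $D=d_{\mathrm o}+\sum_jk_j$ for the dimension. For this class no regularity is needed. The proof is in Appendix A.6.

**Theorem 4.5** (Product law for linear classifiers). *Let $K=K_1\otimes\dots\otimes K_m$ with arbitrary channels, and let $\Lambda=\prod_j\lambda(K_j)$. Then*
$$\frac c{m^2}\cdot\frac\Lambda{\varepsilon^2}\ \le\ n_K(\mathcal L,\varepsilon)\ \le\ CD^5\log(1/\varepsilon)\cdot\frac\Lambda{\varepsilon^2}.\tag{4.5}$$
*The upper bound holds for $\varepsilon<1/8$, and the lower bound for $\varepsilon<c/\sqrt m$.*

*If all $K_j$ equal $L$, then for every $0<\lambda'<\lambda(L)$ there is an $\varepsilon>0$, independent of $m$, such that $n_K(\mathcal L,\varepsilon)\ge(\lambda')^m$ for all large $m$.*

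The last statement shows that constant accuracy already forces a base arbitrarily close to $\lambda(L)$. For the channel of Theorem 4.3(iii), linear classifiers are exponentially cheaper than the hardest class.

In each of our lower bounds, the hard distributions share one marginal law of $X$. The bounds therefore persist when unlimited exact but unlabeled instances are available.

## 5. Examples

The following values are derived in Appendix A.7.

**Proposition 5.1.** *A channel is regular in each of these cases:*

- *it has as many outputs as inputs, which covers arbitrary noise matrices and biased complementary features;*
- *it has two inputs;*
- *it reveals the value $a$ with probability $q_a>0$ and otherwise reports it missing.*

*For the following WFs with $k$ values, $\lambda=\kappa$.*

| WF | Price |
|---|---|
| Missing, observed with probability $q$ | $1/q$ |
| Missing, where $\omega_1\ge\omega_2$ are the two largest of the numbers $\sqrt{1/q_a-1}$ and $\omega_1>0$ | $1+\big(\frac{2\omega_1\omega_2}{\omega_1+\omega_2}\big)^2$ |
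| Binary, correct with probability $p\ne1/2$ | $(2p-1)^{-2}$ |
| Correct with probability $p\ne1/k$, otherwise a uniform wrong value, $k\ge3$ | $1+\big(1-(2p-1)_+^2\big)\big(\frac{k-1}{kp-1}\big)^2$ |
| Uniform complementary value, $k\ge3$ | $1+(k-1)^2$ |

*Suppose instead that $k\ge3$ and $Z$ is a uniform set of $s<k$ candidates containing the exact value. Then $\lambda(K)$, and $\kappa(K\otimes L)/\kappa(L)$ for every $L$, lie between*
$$1+k\,\frac{s-1}{k-s}\qquad\text{and}\qquad1+\Big(k+\frac1{k-2}\Big)\frac{s-1}{k-s}.$$

For every WF in the table, linear classifiers already pay the same exponential factor as the hardest class.

For $m$ complementary features with four values, the general bounds of van Rooyen & Williamson (2015) give an upper factor of $25^m$ and a lower factor of at most 3. The true worst-case factor is $\Theta(10^m)$.

When features are missing completely at random, ERM on the complete rows needs $O(d\varepsilon^{-2}/\prod_jq_j)$ samples for a class of VC dimension $d$. By (4.4), no method improves on this by more than a universal constant in the worst case over such classes.

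## 6. Conclusion

Once WFs carry information that the OFs lack, their costs multiply. For linear classifiers, every discrete WF contributes its linear price. For the hardest class, every regular WF contributes exactly its price, and any other WF contributes between its price and the square of its price. Corrected ERM attains these rates, so ways of observing a feature can be compared before any data are collected.

## References

- Amorino, C. and Gloter, A. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416, 2023.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- Bshouty, N., Jackson, J., and Tamon, C. Uniform-distribution attribute noise learnability. *Inform. Comput.*, 2003.
- Choudhury, J. R., Verchand, K., Samworth, R., and Pananjady, A. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.
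- Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- Goldman, S. and Sloan, R. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 1995.
- Gopalan, P., Kane, D., and Meka, R. Pseudorandomness via the discrete Fourier transform. *FOCS*, 2015.
- Ishida, T., Niu, G., Hu, W., and Sugiyama, M. Learning from complementary labels. *NeurIPS*, 2017.
- Juditsky, A. and Nemirovski, A. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- Kou, Y., Wang, Y., and Meka, R. Learning with erasures. arXiv:2612.39885, 2026.
- Lee, T., Shraibman, A., and Špalek, R. A direct product theorem for discrepancy. *CCC*, 2008.
- Muroga, S., Toda, I., and Takasu, S. Theory of majority decision elements. *J. Franklin Inst.*, 1961.
- Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. Learning with noisy labels. *NeurIPS*, 2013.
- Pisier, G. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.
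- Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- Sugiyama, K. and Uchida, M. A unified framework for generalization error analysis of learning with arbitrary discrete weak features. *ICML*, 2025.
- van Rooyen, B. and Williamson, R. Learning in the presence of corruption. arXiv:1504.00091, 2015.

## A. Proofs

We write $\langle\mu,u\rangle=\sum_a\mu(a)\cdot u(a)$.

### A.1. Proof of Lemma 4.1

(i) Fix $u$. The expression $\sum_z(QK)(z)\|v(z)\|^2$ is convex in $v$ and linear in $Q$, and the simplex is compact. The minimax theorem gives
$$c_K(u)=\sup_Q\ \inf_{Kv=u}\ \sum_z(QK)(z)\|v(z)\|^2.$$
The infimum is monotone and positively homogeneous in $Q$, so strictly positive $Q$ suffice.

In the Hilbert space $L^2(QK;\mathbb R^r)$, the constraint $Kv=u$ says that $v$ has inner product $\langle\mu,u\rangle$ with $\mu K/QK$ for every $\mu$. The solution of least norm is the projection of any solution onto the subspace of these functions. Its squared norm is $\sup_\mu\langle\mu,u\rangle^2/\chi_K(\mu,Q)$. Maximizing over $u$ replaces $\langle\mu,u\rangle$ by $\|\mu\|_1$.

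(ii) Only the last inequality needs proof. Let $G$ be a standard Gaussian vector and set $\nu(a)=G\cdot\mu(a)$. Then $\mathbb E\|\nu\|_1=\sqrt{2/\pi}\,\|\mu\|_1$ and $\mathbb E\chi_K(\nu,Q)=\chi_K(\mu,Q)$. By Jensen's inequality and (i),
$$\tfrac2\pi\|\mu\|_1^2\le\mathbb E\|\nu\|_1^2\le\kappa_1\chi_K(\mu,Q).$$

(iii) Averaging $\|\nu K\|_1\ge\tau\|\nu\|_1$ over $G$ gives $\|\mu K\|_1\ge\tau\|\mu\|_1$ for vector-valued $\mu$. The functional $\mu K\mapsto\langle\mu,u\rangle$ thus has norm at most $1/\tau$ with respect to $\|\cdot\|_1$. A Hahn–Banach extension is the required correction. In particular, $\kappa\le\tau^{-2}$.

Now let $\nu$ attain $\tau$. For $\eta\in(0,1)$, choose a strictly positive $Q\ge(1-\eta)|\nu|$. Then $|\nu K|\le QK/(1-\eta)$, so $\chi_K(\nu,Q)\le\tau/(1-\eta)$. Letting $\eta\to0$ in (i) gives $\kappa\ge1/\tau$. ∎

### A.2. Proof of Theorem 4.2

**Lemma A.1.** *Suppose that $\mathcal F$ is finite and all its sections have cost at most $V$. For a suitable $B$, corrected ERM has expected excess risk at most $\sqrt{8V\log(2|\mathcal F|)/n}$.*

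*Proof.* Let $U_f$ be one summand of (3.2). Without clipping, its mean would be $\mathbb E[Yf(X)]=1-2R(f)$. Since $|v-[v]_B|\le v^2/B$, the bias is at most $V/B$.

We also have $|U_f|\le B$ and $\mathbb EU_f^2\le V$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E\exp\big(\pm(U_f-\mathbb EU_f)/B\big)\le\exp(V/B^2).$$
Apply Jensen's inequality to the sum of the $2|\mathcal F|$ exponential moments of the sample sums. Including the bias, the largest deviation of (3.2) from $1-2R(f)$ has expectation at most
$$B\log(2|\mathcal F|)/n+2V/B.$$
This deviation bounds the excess risk. Take $B=\sqrt{2Vn/\log(2|\mathcal F|)}$. ∎

The next lemma is a form of Assouad's argument that allows outputs outside $\mathcal F$.

**Lemma A.2.** *Let $\nu$ be real with $\|\nu\|_1\le1$, and put $\chi=\chi_K(\nu,Q)$. Let $h_\pm:A\to\{\pm1\}$ satisfy $\Delta=\langle\nu,h_+-h_-\rangle>0$. Suppose that there are OF values $o_1,\dots,o_d$ such that, for every $\sigma\in\{\pm1\}^d$, some member of $\mathcal F$ has section $h_{\sigma_i}$ at each $o_i$. Then for $\varepsilon<\Delta/16$,*
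$$n_K(\mathcal F,\varepsilon)\ge\frac{d\,\Delta^4}{4096\,\chi\,\varepsilon^2}.$$
*If $K$ is not identifiable and $\chi=0$, no sample size suffices.*

*Proof.* Choose a probability vector $\rho\ge|\nu|$. For $0<\alpha\le1/2$, define
$$P_\sigma(a,o_i,y)=\frac1{2d}\Big(\frac{Q(a)+\rho(a)}2+y\sigma_i\alpha\nu(a)\Big)\ge\frac{Q(a)}{4d}.$$
If $f_i$ is the section of $f$ at $o_i$, the risk under $P_\sigma$ is
$$\frac12-\frac\alpha{2d}\sum_i\sigma_i\langle\nu,f_i\rangle.$$

Flipping $\sigma_i$ changes the observed mass at $(z,o_i,y)$ by $\alpha|(\nu K)(z)|/d$. The two observation laws therefore have chi-squared divergence, and hence KL divergence, at most $8\alpha^2\chi/d$. By Pinsker's inequality, their $n$-fold products are within $2\alpha\sqrt{n\chi/d}$ in total variation. This is at most $\Delta/4$ for
$$\alpha=\min\Big\{\frac12,\ \frac\Delta8\sqrt{\frac d{n\chi}}\Big\}.$$

Draw $\sigma$ uniformly. Since $|\langle\nu,\hat f_i\rangle|\le1$, every learner satisfies $\mathbb E\,\sigma_i\langle\nu,\hat f_i\rangle\le\Delta/4$. In contrast, $\mathbb E\,\sigma_i\langle\nu,h_{\sigma_i}\rangle=\Delta/2$. The average excess risk is thus at least $\alpha\Delta/8$. If it is at most $\varepsilon<\Delta/16$, then $\alpha<1/2$, and solving for $n$ gives the claim. ∎

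*Proof of Theorem 4.2.* Write $\kappa=\kappa(K)$.

**Finite classes.** Every section has cost at most $\kappa$. By Lemma A.1, it suffices to take
$$n=\lceil8\kappa(d+1)\varepsilon^{-2}\log2\rceil\le12\kappa d/\varepsilon^2.$$
For the lower bound, take any real $\nu$ with $\|\nu\|_1=1$ and set $h_\pm=\pm\operatorname{sgn}\nu$, so that $\Delta=2$. Apply Lemma A.2 to the corresponding $2^d$ predictors and optimize over $\nu$ and $Q$. Lemma 4.1 gives
$$N_K(d,\varepsilon)\ge\frac{\kappa_1d}{256\varepsilon^2}\ge\frac{\kappa d}{403\varepsilon^2}.$$

**VC classes.** Let $v=(v_a)_{a\in A}$ be a cheapest correction of the map that sends $a$ to the $a$-th basis vector of $\mathbb R^A$. On seeing $z$, guess $a$ with probability $v_a(z)^2/\|v(z)\|^2$, and guess arbitrarily if $v(z)=0$. Let $p_a$ be the probability of a correct guess when $X^{\mathrm w}=a$. By Cauchy–Schwarz,
$$1=(Kv_a)(a)^2\le p_a\,(K\|v\|^2)(a)\le p_a\kappa.$$

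Guess the instances of $n_0=\lceil C\kappa d\varepsilon^{-1}\log(1/\varepsilon)\rceil$ samples. Keep one member of $\mathcal F$ for each labeling that $\mathcal F$ induces on the guesses. By Sauer's lemma, the resulting class $\mathcal F_0$ satisfies $\log|\mathcal F_0|=O(d\log(\kappa/\varepsilon))$.

For the analysis, mark a correct guess of $a$ with probability $1/(\kappa p_a)$. Each sample is then marked with probability $1/\kappa$, independently of $X$. The guesses therefore include a $\mathrm{Bin}(n_0,1/\kappa)$ number of independent exact instances.

Fix $f^*\in\mathcal F$. By Blumer et al. (1989), $O(d\varepsilon^{-1}\log(1/\varepsilon))$ independent instances suffice for the following to hold with probability $1-\varepsilon/8$: every member of $\mathcal F$ that agrees with $f^*$ on them differs from $f^*$ on a set of probability at most $\varepsilon/4$. A Chernoff bound supplies this many marked instances with probability $1-\varepsilon/8$. Hence $\mathbb E\min_{\mathcal F_0}R\le R(f^*)+\varepsilon/2$.

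Finally, apply Lemma A.1 to $\mathcal F_0$ on fresh samples, with accuracy $\varepsilon/2$. ∎

### A.3. Proof of Theorem 4.3(i) and (ii)

By induction, it suffices to compare $\kappa(K\otimes L)$ with $\kappa(L)$ for two channels $K$ and $L$.

**Lower bound.** Set $(\mu\otimes\mu')(a,a')=\mu(a)\otimes\mu'(a')$. Then
$$\|\mu\otimes\mu'\|_1=\|\mu\|_1\|\mu'\|_1,\qquad\chi_{K\otimes L}(\mu\otimes\mu',Q\otimes Q')=\chi_K(\mu,Q)\chi_L(\mu',Q').$$
Lemma 4.1(i) gives $\kappa(K\otimes L)\ge\kappa(K)\kappa(L)$.

**Upper bound for arbitrary $K$.** Let $\|u(a,a')\|\le1$. For each $a'$, use Lemma 4.1(iii) to correct the first argument. This gives $w(z,a')$ with $\|w\|\le1/\tau(K)\le\kappa(K)$. For each $z$, correct $w(z,\cdot)$ through $L$ at cost at most $\kappa(K)^2\kappa(L)$. The result corrects $u$, so $\kappa(K\otimes L)\le\kappa(K)^2\kappa(L)$.

**Upper bound for regular $K$.** Suppose more generally that $KT=I$ and $K\|Tu\|^2\le V$ for all $u$ with values in a unit ball. Given $\|u(a,a')\|\le1$, we now correct the second argument first. This gives $w(a,z')$ with
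$$\sum_{z'}L(z'|a')\|w(a,z')\|^2\le\kappa(L)\quad\text{for all }a,a'.$$
Put $v(\cdot,z')=Tw(\cdot,z')$, which corrects $u$. For fixed $a'$, define the vector-valued function
$$W(a)=\big(\sqrt{L(z'|a')}\,w(a,z')\big)_{z'}.$$
It satisfies $\|W(a)\|^2\le\kappa(L)$. By linearity of $T$,
$$\big((K\otimes L)\|v\|^2\big)(a,a')=(K\|TW\|^2)(a)\le V\kappa(L).\tag{A.6}$$
For regular $K$, take $V=\kappa(K)$. ∎

### A.4. Proof of Theorem 4.3(iii)

We first find an inequality that holds for one copy of some random variables and fails for two. We then realize its two sides as $\|\mu\|_1^2$ and $\chi$.

**Step 1: the inequality.** Let $\xi$ be uniform on $\{-1,0,1\}$, and let $s$ equal $0,-2,2$ at these three points, respectively. Then
$$\mathbb Es=\mathbb E\xi=\mathbb E\xi^3=0,\qquad\mathbb E\xi^2=\mathbb Es\xi=\mathbb Es\xi^2=\tfrac23.$$
Let $\zeta$ have mean zero and take as values the two roots of $\zeta^2=2\zeta+\frac23$. Its second, third and fourth moments are $\frac23$, $\frac43$ and $\frac{28}9$. Therefore
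$$\big(\mathbb E\sqrt{1+t\zeta}\big)^2=1-\tfrac16t^2+\tfrac16t^3-\tfrac{17}{72}t^4+O(t^5).$$
For $|\theta|\le\frac12$ and small $t$, Cauchy–Schwarz gives
$$\mathbb E\frac{1+ts}{1+\theta\xi}=\frac13\Big(\frac1{1-\theta}+1-2t+\frac{1+2t}{1+\theta}\Big)\ge\frac{2-t+\sqrt{1+2t}}3.$$
The last expression equals $1-\frac16t^2+\frac16t^3-\frac{15}{72}t^4+O(t^5)$. So there is $t_0\in(0,\frac14)$ such that
$$\big(\mathbb E\sqrt{1+t\zeta}\big)^2\le\mathbb E\frac{1+ts}{1+\theta\xi}\qquad(|t|\le t_0,\ |\theta|\le\tfrac12).\tag{A.7}$$

With primes denoting independent copies, the same moments give
$$\Gamma(t):=\frac{\big(\mathbb E\sqrt{1+t\zeta\zeta'}\big)^2}{\mathbb E\big[(1+tss')/(1+t\xi\xi'/2)\big]}=\frac{1-\frac19t^2+\frac29t^3+O(t^4)}{1-\frac19t^2+\frac19t^3+O(t^4)}.$$
Fix $t_1\in(0,t_0^2)$ with $\Gamma(t_1)>1$.

**Step 2: the channel.** The inputs are triples $a=(\theta,\zeta,\sigma)$, where $\theta=\pm\frac12$, $\zeta$ is one of the two roots, and $\sigma=(\sigma_1,\sigma_{-1})\in\{\pm1\}^2$. Let $\rho$ be the product law under which $\theta$ and $\sigma$ are uniform and $\zeta$ is distributed as above. For $j=\pm1$, define
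$$\mu_j(a)=\rho(a)\,\sigma_j\sqrt{1+jt_0\zeta}.$$

Both measures have total mass zero. Hence there is a channel $N$ such that $\mu N=0$ exactly when $\mu\in\operatorname{span}(\mu_1,\mu_{-1})$. To construct it, let $\phi_1,\dots,\phi_p$ be bounded by 1 and span the orthogonal complement, and set $N(i,e|a)=(1+e\phi_i(a))/(2p)$ for $e=\pm1$.

For small $\gamma>0$, define a second channel with outputs $(\xi,j,e)\in\{-1,0,1\}\times\{\pm1\}^2$ by
$$M(\xi,j,e\,|\,a)=\frac1{12}\Big(1+\theta\xi+\gamma e\sigma_j\sqrt{\frac{1+jt_0s}{1+jt_0\zeta}}\Big).$$
Let $L$ use $N$ with probability $\gamma$ and $M$ otherwise, on disjoint output sets. Then $\chi_L=\gamma\chi_N+(1-\gamma)\chi_M$. Writing $\theta_Q=\mathbb E_Q\theta$, we have
$$(\mu_{j'}M)(\xi,j,e)=\frac{\gamma e}{12}\sqrt{1+jt_0s}\;\mathbb 1_{[j=j']},\qquad(QM)(\xi,j,e)=\frac{1+\theta_Q\xi+O(\gamma)}{12}.\tag{A.8}$$
In particular, $L$ is identifiable. The implied constants below do not depend on $\mu$, $Q$ or the vector dimension.

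**Step 3: one copy.** We claim that $\kappa(L)\le(2+o(1))\gamma^{-2}$ as $\gamma\to0$. By Lemma 4.1(i), it suffices to consider $\|\mu\|_1=1$ with $\chi_L(\mu,Q)\le\gamma^2$.

Cauchy–Schwarz gives $\|\mu N\|_1^2\le\chi_N(\mu,Q)\le\gamma$. The component of $\mu$ orthogonal to the two measures $\mu_j$ is a fixed linear image of $\mu N$. Hence
$$\mu=\sum_jc_j\mu_j+O(\sqrt\gamma)$$
in $\|\cdot\|_1$, with bounded vectors $c_j$. The part of $\mu M$ that is odd in $e$ is therefore
$$\frac{\gamma e}{12}\big(\sqrt{1+jt_0s}\,c_j+O(\sqrt\gamma)\big).$$
Up to a factor $1+O(\gamma)$, the denominator $QM$ does not depend on $e$. We may thus discard the even part, using $\|x+y\|^2+\|x-y\|^2\ge2\|y\|^2$.

Put $W=\sum_j\|c_j\|^2$ and $t=t_0\sum_jj\|c_j\|^2/W$, so that $|t|\le t_0$. We obtain
$$\frac2{\gamma^2}\chi_L(\mu,Q)\ge W\,\mathbb E\frac{1+ts}{1+\theta_Q\xi}-O(\sqrt\gamma).$$
On the other hand, Jensen's inequality over $\sigma$ gives
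$$1-O(\sqrt\gamma)\le\Big\|\sum_jc_j\mu_j\Big\|_1\le\sqrt W\;\mathbb E\sqrt{1+t\zeta}.$$
Together with (A.7), these two bounds prove the claim.

**Step 4: two copies.** Choose four orthogonal vectors with $\|c_{jj'}\|^2=(1+jj't_1/t_0^2)/4$, and put $\mu=\sum_{j,j'}c_{jj'}\,\mu_j\otimes\mu_{j'}$. Orthogonality gives
$$\|\mu\|_1=\mathbb E\sqrt{1+t_1\zeta\zeta'}.$$
Choose a strictly positive $Q$ on pairs of inputs with $\mathbb E_Q\theta=\mathbb E_Q\theta'=0$ and $\mathbb E_Q\theta\theta'=t_1/2$. Then
$$Q(M\otimes M)=\frac{1+t_1\xi\xi'/2+O(\gamma)}{144}.$$
The image of $\mu$ vanishes on every output that involves $N$. By (A.8),
$$\chi_{L\otimes L}(\mu,Q)=(1+O(\gamma))\,\frac{\gamma^4}4\,\mathbb E\frac{1+t_1ss'}{1+t_1\xi\xi'/2}.$$
Thus $\kappa(L\otimes L)\ge(4\Gamma(t_1)-o(1))\gamma^{-4}$. For small $\gamma$, this exceeds $\kappa(L)^2$. ∎

### A.5. Proof of Proposition 4.4

Let $\nu$ attain $\tau=\tau(K)$. Let $X^{\mathrm o}$ equal each of $1,\dots,d$ with probability $4\varepsilon/d$, and equal $0$ otherwise. Independently draw $X^{\mathrm w}\sim|\nu|$. For $\sigma\in\{\pm1\}^d$ and $\sigma_0=1$, set
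$$Y=\sigma_{X^{\mathrm o}}\operatorname{sgn}\nu(X^{\mathrm w}).$$
These $2^d$ labeling functions form the class.

Flipping one $\sigma_i$ changes the observation law by $4\varepsilon\tau/d$ in total variation. For uniform $\sigma$, any learner therefore has average risk at least $2\varepsilon(1-4n\varepsilon\tau/d)$. A risk of at most $\varepsilon$ requires $n\ge d/(8\varepsilon\tau)$. By Lemma 4.1(iii), $1/\tau\ge\sqrt{\kappa(K)}$. ∎

### A.6. Proof of Theorem 4.5

**Upper bound.** Every threshold function on $\{0,1\}^D$ can be realized with integer weights and threshold of magnitude $2^{O(D\log D)}$ (Muroga et al., 1961). Each section is thus $\operatorname{sgn}S(a)$, where $S(a)=w_0+\sum_jw_j(a_j)$ is an integer and $|S|<M/2$, for an odd $M$ with $\log M=O(D\log D)$.

On the residues modulo $M$, the sign function is twice the indicator of an interval, minus one. Summing a geometric series shows that its Fourier coefficients satisfy $|b_0|\le1$ and $|b_l|\le1/|l|$ for $0<|l|<M/2$. Hence
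$$\operatorname{sgn}S(a)=\sum_lb_l\,e^{2\pi ilw_0/M}\prod_je^{2\pi ilw_j(a_j)/M},\qquad\sum_l|b_l|=O(D\log D).$$

The $j$-th factor of each product has a complex correction of cost at most $\lambda(K_j)$. By conditional independence, the product of these corrections corrects the product, with second moment at most $\Lambda$. Sum over $l$ and take real parts. By Minkowski's inequality, every section has cost at most $V=O(\Lambda D^2\log^2D)$.

Next, take $n_0=\lceil CD\varepsilon^{-1}\log(1/\varepsilon)\rceil$ samples. Keep one classifier for each labeling of the points $(a,x_i^{\mathrm o})$ with $a\in A$ and $i\le n_0$. Since $|A|\le2^D$ and the VC dimension is at most $D+1$, this subclass has log-cardinality $O(D^2\log(1/\varepsilon))$.

These points include the $n_0$ exact instances. As in Appendix A.2, the best member of the subclass has expected excess risk at most $\varepsilon/2$. Lemma A.1 on fresh samples gives the upper bound.

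**Lower bound.** By Lemma 4.1(i), choose $\mu_j=\rho_je^{i\theta_j}$ and $Q_j$ with
$$\chi_{K_j}(\mu_j,Q_j)\le2^{1/m}/\lambda(K_j).$$
Here $\rho_j$ is a probability vector and $\theta_j:A_j\to[-\pi,\pi]$. Put $\rho=\bigotimes_j\rho_j$, $Q=\bigotimes_jQ_j$ and $S(a)=\sum_j\theta_j(a_j)$. Then $\chi_K(\rho e^{iS},Q)\le2/\Lambda$.

Under $\rho$, the variance of $S$ is at most $\pi^2m$. By Chebyshev's inequality, an interval of length $4\pi\sqrt m$ carries probability at least $3/4$. So for some $t$,
$$\beta(t):=\rho(t\le S<t+1)\ge\frac1{19\sqrt m}.$$
Take
$$\nu=\operatorname{Re}\big(\rho e^{i(S-t)}\big),\qquad h_+=\operatorname{sgn}(S-t),\qquad h_-=\operatorname{sgn}(S-t-1).$$
Both $h_\pm$ are linear classifiers. Moreover,
$$\|\nu\|_1\le1,\qquad\chi_K(\nu,Q)\le2/\Lambda,\qquad\Delta\ge2\cos(1)\beta(t)\ge\beta(t).$$
Lemma A.2 with $d=1$ gives the lower bound in (4.5).

**Constant accuracy.** Fix $\lambda''\in(\lambda',\lambda(L))$. Choose $\rho_1,\theta_1,Q_1$ with $\chi_L(\rho_1e^{i\theta_1},Q_1)<1/\lambda''$, and use them in every coordinate to define $\rho$, $Q$, $S$ and $\beta$. By continuity there is $\delta\in(0,1]$, independent of $m$, such that
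$$\chi_L(\rho_1e^{i(1+x)\theta_1},Q_1)\le1/\lambda''\qquad(|x|\le\delta).$$

Let $U$ be the sum of two independent uniform variables on $[-\delta/2,\delta/2]$. Its characteristic function satisfies
$$\varphi(x)=\mathbb Ee^{iUx}=\Big(\frac{\sin(\delta x/2)}{\delta x/2}\Big)^2,\qquad\int\varphi=\frac{2\pi}\delta.$$
Define
$$\mu_t=\rho\,e^{i(S-t)}\varphi(S-t)=\mathbb E_U\big[\rho\,e^{i(1+U)(S-t)}\big].$$
Convexity of $\chi_K(\cdot,Q)$ gives $\chi_K(\mu_t,Q)\le(\lambda'')^{-m}$.

We have $\int\|\mu_t\|_1\,dt=2\pi/\delta$ and $\int\beta(t)\,dt=1$. Also, $\beta$ vanishes outside an interval of length $8m$. Averaging over that interval yields a $t$ with
$$\beta(t)\ge\frac\delta{4\pi}\|\mu_t\|_1+\frac1{16m}.$$
Set $\nu=\operatorname{Re}\mu_t/\|\mu_t\|_1$ and define $h_\pm$ as before. Since $\cos(x)\varphi(x)\ge1/3$ on $[0,1]$,
$$\Delta\ge\frac{2\beta(t)}{3\|\mu_t\|_1}\ge\frac\delta{6\pi},\qquad\|\mu_t\|_1\ge\frac{\beta(t)}3\ge\frac1{48m}.$$
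Thus $\chi_K(\nu,Q)\le(48m)^2(\lambda'')^{-m}$. For $\varepsilon=\delta/400$, Lemma A.2 gives $n_K(\mathcal L,\varepsilon)\ge c\delta^2(\lambda'')^m/m^2$. This exceeds $(\lambda')^m$ for large $m$. ∎

### A.7. Proof of Proposition 5.1

Throughout, $\|u\|\le1$, and $\bar u$ is the uniform average of $u$. If $Kv=u$, then
$$(K\|v\|^2)(a)=\|u(a)\|^2+\operatorname{Var}(v(Z)\mid a),$$
where the variance is summed over coordinates.

**Square channels.** The only correction is $K^{-1}u$, so the channel is regular.

**Two inputs.** Let $h=(1,-1)$, and let $v$ be a cheapest correction of $h$. Write $u=u_0+u_1h$, where $\|u_1\|\le1$, and set $Tu=u_0+u_1v$. Then
$$K\|Tu\|^2=\|u\|^2+\|u_1\|^2(Kv^2-1)\le c_K(h)\le\kappa.$$

**Missing values.** Assume $\omega_1>0$, since otherwise the channel is the identity. If a correction takes the value $b$ on "missing", then it takes the value $b+(u(a)-b)/q_a$ on $a$. Its variance at $a$ is $(1/q_a-1)\|u(a)-b\|^2$.

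Let $a_1,a_2$ correspond to $\omega_1,\omega_2$, and put $H=2\omega_1\omega_2/(\omega_1+\omega_2)$. The linear choice
$$b=\frac{\omega_1-\omega_2}{\omega_1+\omega_2}\,u(a_1)$$
makes every variance at most $H^2$. Conversely, take $u(a_1)=1$ and $u(a_2)=-1$. Every $b$ satisfies $\max\{\omega_1|1-b|,\omega_2|1+b|\}\ge H$. So the channel is regular and $\kappa_1=\lambda=\kappa=1+H^2$. This equals $1/q$ when all $q_a=q$.

**Symmetric noise and complementary values.** Put $\eta=(kp-1)/(k-1)$. The unique correction is $\bar u+(u-\bar u)/\eta$. Its second moment is convex in $u$, so we may assume that all $u(a)$ are unit vectors. The second moment at $a$ is then
$$1+\eta^{-2}\Big(1-\Big\|\sum_zK(z|a)u(z)\Big\|^2\Big).$$
By the triangle inequality, the inner norm is at least $(2\max_zK(z|a)-1)_+$. This value is attained in the plane. If one weight exceeds $1/2$, use opposite directions. Otherwise, the weights are the side lengths of a closed planar polygon.

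This proves $\lambda=\kappa$ and the stated formulas, with $p=0$ giving complementary values. For $k=4$ and $p=0$, real signs leave an inner norm of at least $1/3$, so $\kappa_1=9$ while $\kappa=10$.

**Candidate sets.** Let $\bar u_Z$ be the average of $u$ over $Z$, and put $\eta=(k-s)/(s(k-1))$. Since $\mathbb E[\bar u_Z\mid a]=\eta u(a)+(1-\eta)\bar u$, the formula $Tu=\bar u+(\bar u_Z-\bar u)/\eta$ defines a linear correction.

Given $a$, the other candidates are $s-1$ draws without replacement from $k-1$ values. Hence
$$\operatorname{Var}(Tu\mid a)\le\frac1{\eta^2s^2}\cdot\frac{(s-1)(k-s)}{k-2}=\Big(k+\frac1{k-2}\Big)\frac{s-1}{k-s}.$$
With (A.6), this gives the upper bounds.

For the lower bounds, let $u$ enumerate the $k$-th roots of unity, let $\mu=u/k$, and let $Q$ be uniform. Then $\chi_K(\mu,Q)=\mathbb E|\bar u_Z|^2=\eta$ for a uniform $s$-set $Z$. Therefore
$$\frac{\kappa(K\otimes L)}{\kappa(L)}\ge\kappa(K)\ge\lambda(K)\ge\frac1\eta=1+k\,\frac{s-1}{k-s}.\qquad∎$$

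## B. Limitation

The channels are assumed to be known and to depend only on the exact values of the WFs, and risk is measured on exact instances. The results are minimax statements about sample size. Particular classes and distributions can be much easier, and we make no claim about running time.

Three quantitative questions remain open:

- We have not determined the polynomial factor in Theorem 4.5, or whether the logarithm for VC classes in Theorem 4.2 is necessary.
- For irregular WFs and arbitrary classes, we have no formula for the exact base. Theorem 4.3(iii) shows that it is not always $\kappa$.
- With deterministic labels, Proposition 4.4 determines the exponent only within a factor of two, and only for the hardest class.
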